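# The Multiple-partners Assignment Game and Markets with Strong Substitutes: Lattices of Equilibrium Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaume, Massó, and Neme proved that, in their generalized assignment game, the lattice of equilibrium prices is transmitted to the buyers' utilities but not to the sellers'. We determine exactly when equilibrium utilities form a lattice. We allow any market with indivisible goods, quasi-linear utilities, strong substitutes valuations, and at least one equilibrium, and any group of agents each of whom only buys or only sells. We give (i) a necessary and sufficient condition on the group's valuations for its utilities to form a lattice in every such market, and (ii) a necessary and sufficient condition for a given market. It follows that the utilities of any three sellers, or any three buyers, form a complete lattice, which need not be distributive. With four sellers this can fail already in the assignment game, where deciding whether it holds for every set of buyers is coNP-complete.

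*Journal of Economic Literature* Classification Numbers: C78; D47; D51.

*Keywords:* Assignment Game; Indivisible Goods; Strong Substitutes; Competitive Equilibrium; Lattice.

## 1 Introduction

This paper is about the order structure of the utilities that agents obtain in competitive markets for indivisible goods. Our starting point is the many-to-many assignment game of Jaume, Massó, and Neme (2012). There, a seller holds units of several goods and has a reservation price for each good. A buyer has a constant per-unit value for each good and a bound on his total purchases. Those authors prove that equilibria exist, that equilibrium prices form a complete lattice, and that the buyers' equilibrium utilities do too. They also observe that the price lattice is not transmitted to sellers, since a seller of two goods may be indifferent between incomparable price vectors.

This observation does not decide whether the sellers' utility vectors form a lattice under their own Pareto order. Two questions remain, for buyers as well as sellers: (i) which groups of agents have a lattice of equilibrium utilities whoever their trading partners are?, and (ii) when does a given group have one in a given market? We answer both for quasi-linear markets with strong substitutes valuations that have an equilibrium, and for groups of pure buyers and pure sellers.

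To describe the first answer, suppose that the prices of some disjoint sets of goods can move slightly, set by set, without disturbing the group's optimal trades. Call an agent's *exposure* the vector of quantities that he trades in these sets. Theorem 1 says that the group always has a lattice of utilities if and only if, in every such situation, all its exposures are non-negative combinations of a linearly independent subfamily.

A buyer of the assignment game is exposed to at most one set, so the known lattice of buyers' utilities is a special case. The condition also holds if one arbitrary strong substitutes buyer joins those buyers, and it holds for every group of three. For the sellers of the assignment game we find exactly which patterns of ownership guarantee it. Theorem 2 answers the second question, through a characterization of the polytopes that are lattices under the coordinatewise order.

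Existence and the lattice of *prices* are known far beyond the assignment game; see Gul and Stacchetti (1999), Murota (2003), Milgrom (2009), Hatfield et al. (2013), and Schlegel (2022). We do not improve those results. Our contribution is to replace the lattice theorem for *utilities* by necessary and sufficient conditions, which to our knowledge were not available even for the assignment game. They cannot be obtained by transporting the operations of the price lattice, because that lattice is distributive and ours need not be.

Section 2 presents the model and Section 3 the basic properties of equilibria. Section 4 reviews earlier results and states ours. Section 5 contains final remarks, and two appendices contain the longer proofs.

## 2 Preliminaries and Related Models

Let $G=\{1,\dots,n\}$ be the set of *goods*. We write $e_j$ for the $j$th unit vector, $e_0=0$, $\mathbf 1_H$ for the indicator vector of $H\subseteq G$, and $|x|$ for the vector of absolute values of $x$. Vectors are compared coordinatewise, and $\ll$ denotes strict inequality in every coordinate.

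An *agent* $a$ has a finite set $X_a\subseteq\mathbb Z^n$ of feasible net purchases, with $0\in X_a$, and a valuation $v_a:X_a\to\mathbb R$, with $v_a(0)=0$. At prices $p$ his utility is
$$u_a(p)=\max_{x\in X_a}\{v_a(x)-p\cdot x\},$$
and his demand $D_a(p)$ is the set of maximizers. He is a *buyer* if $X_a\subseteq\mathbb Z^n_+$ and a *seller* if $X_a\subseteq-\mathbb Z^n_+$.

**Definition 1** Agent $a$ satisfies *strong substitutes* if, for all $p\in\mathbb R^n$ and $x\in X_a\setminus D_a(p)$, there are $j,j'\in G\cup\{0\}$ such that $x+e_j-e_{j'}$ is feasible and strictly better than $x$ at $p$.

This is the multi-unit form of the single improvement property of Gul and Stacchetti (1999). Murota (2003) and Milgrom and Strulovici (2009) give other formulations. A *market* is a finite set of agents who satisfy strong substitutes. A *group* is a non-empty finite set of such agents, each of whom is a buyer or a seller. Agents outside the group may both buy and sell.

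The agents of Jaume, Massó, and Neme (2012) are of two kinds, which we call *linear*.

- A *linear buyer* $i$ has $X_i=\{x\in\mathbb Z^n_+\mid\sum_jx_j\le d_i\}$ and $v_i(x)=\sum_jv_{ij}x_j$, with $v_{ij}\ge0$ and $d_i$ a positive integer.
- A *linear seller* $k$ has $X_k=\{-y\mid y\in\mathbb Z_+^n,\ y_j\le q_{jk}\text{ for all }j\}$ and $v_k(-y)=-\sum_jr_{jk}y_j$, with $r_{jk}\ge0$ and $q_{jk}\in\mathbb Z_+$.

Both satisfy Definition 1, since a suboptimal plan can be improved by adding, dropping, or replacing one unit. The *assignment game* is a market of linear agents, and it always has an equilibrium. Our model also includes the quasi-linear job market of Kelso and Crawford (1982) with non-negative salaries, in which firms are buyers with gross substitutes technologies.

## 3 Competitive Equilibria and Their Utilities

**Definition 2** A *competitive equilibrium* of market $M$ is a pair $(p,x)$ such that $p\in\mathbb R^n_+$, $x_a\in D_a(p)$ for all $a\in M$, and $\sum_ax_a=0$.

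Let $P^*$ be the set of equilibrium price vectors. Put $w_a(p)=u_a(p)$ for a seller and $w_a(p)=-u_a(p)$ for a buyer. The *set of equilibrium utilities* of a group $K\subseteq M$ is
$$W_K=\{(w_a(p))_{a\in K}\mid p\in P^*\}.$$
We say that $W_K$ is a *lattice* if any two of its elements have a least upper bound and a greatest lower bound in $(W_K,\ge)$. It is *complete* if every subset has them. These bounds need not be the coordinatewise maximum and minimum. The sign convention does not affect the lattice property of a group of buyers. For a mixed group it gives the usual order, in which the two sides are opposed.

The next lemma collects standard facts.

**Lemma 1** *Let $(\hat p,x)$ be an equilibrium of market $M$ and let $K\subseteq M$ be a group.*

(L1.1) *$P^*=\{p\in\mathbb R^n_+\mid x_a\in D_a(p)\text{ for all }a\in M\}$. This set is defined by finitely many inequalities of the form $p_j-p_{j'}\ge\beta$, where $j,j'\in G\cup\{0\}$ and $p_0=0$.*

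(L1.2) *For all $p,p'\in P^*$ and $a\in K$, $w_a(p')-w_a(p)=|x_a|\cdot(p'-p)$.*

(L1.3) *$W_K$ is a polytope with a greatest and a least element.*

**Proof** If $(p,x')$ is an equilibrium, then
$$\sum_av_a(x_a)=\sum_a\big(v_a(x_a)-p\cdot x_a\big)\le\sum_au_a(p)=\sum_av_a(x'_a).$$
Exchanging the two equilibria gives the reverse inequality. Hence $x_a\in D_a(p)$ for all $a$. By Definition 1, this is equivalent to $p_j-p_{j'}\ge v_a(x_a+e_j-e_{j'})-v_a(x_a)$ whenever $x_a+e_j-e_{j'}\in X_a$. This proves (L1.1), and (L1.2) follows.

Thus $W_K$ is an affine image of a polyhedron. It is bounded, because utilities are non-negative and have a constant sum on $P^*$. The inequalities in (L1.1) are preserved by coordinatewise maxima and minima. Choose a price vector for each vertex of $W_K$. By (L1.2), their maximum and minimum yield the greatest and least elements of $W_K$. ■

## 4 Structure of the Set of Equilibrium Utilities

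### 4.1 Previous Results

In the one-to-one game of Shapley and Shubik (1972), the equilibrium utilities of each side form a lattice. Sotomayor (2007) obtains lattices of payoffs in a many-to-many model where each seller owns units of a single good. Jaume, Massó, and Neme (2012) prove that the buyers' utilities in the assignment game form a complete lattice (Proposition 7 and Theorem 4 in the December 2009 version). Massó and Neme (2014) and Arribillaga, Massó, and Neme (2014) study the cooperative solutions of that game.

For trading networks, Hatfield et al. (2013) obtain a lattice of prices and best equilibria for terminal buyers and for terminal sellers. Schlegel (2022) extends these results to frictions, under full substitutability and further conditions. In our setting they correspond to (L1.1) and (L1.3). Atay, Núñez, and Solymosi (2024) study the many-to-one job market through its lattice of salaries.

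We use ideas from two mathematical sources. Veinott (1989) describes the polyhedra closed under coordinatewise maxima or minima by the signs of their inequalities, and the same sign patterns appear in Appendix 1. Abramovich, Aliprantis, and Polyrakis (1994) characterize the linear subspaces that are lattices in their own order, by means of the following notion.

**Definition 3** A set $J\subseteq K$ is *fundamental* for a subspace $E\subseteq\mathbb R^K$ if $E$ projects onto $\mathbb R^J$ and, on $E$, every coordinate is a non-negative linear combination of the coordinates in $J$. A family of vectors $(b_a)_{a\in K}$ is *simplicial* if it has a linearly independent subfamily of which every $b_a$ is a non-negative combination.

Thus $(b_a)_{a\in K}$ in $\mathbb R^h$ is simplicial if and only if $\{(b_a\cdot\theta)_{a\in K}\mid\theta\in\mathbb R^h\}$ has a fundamental set.

### 4.2 Two Examples

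Both examples have three goods and three linear buyers. Buyer $i$ has $d_i=2$, and values good $i$ at $1$ and the other goods at $0$. The sellers are linear, have zero reservation prices, and own two units of each good in total. By (L1.1), $P^*=[0,1]^3$. The group $K$ consists of all sellers.

**Example 1** Four sellers own $(1,0,0)$, $(1,1,0)$, $(0,1,1)$, and $(0,0,1)$. Then
$$w(p)=(p_1,\ p_1+p_2,\ p_2+p_3,\ p_3).$$
The elements $(1,1,0,0)$ and $(0,1,1,0)$ of $W_K$ lie below its elements $(1,2,1,0)$ and $(1,1,1,1)$. The only vector between the two pairs is $(1,1,1,0)$, which violates $w_1+w_3=w_2+w_4$. Hence $W_K$ is not a lattice. ◊

**Example 2** Three sellers own $(0,1,1)$, $(1,0,1)$, and $(1,1,0)$. By Corollary 1 below, $W_K$ is a lattice. Any two of its elements $(2,1,1)$, $(1,2,1)$, and $(1,1,2)$ have greatest lower bound $(1,1,1)=w(\frac12,\frac12,\frac12)$, and their only upper bound in $W_K$ is $(2,2,2)$. Hence the lattice is not distributive. In particular, it is neither a sublattice of $\mathbb R^3$ nor a homomorphic image of $P^*$. ◊

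### 4.3 Groups that Always Have a Lattice

**Definition 4** A *segmentation* for a group $K$ consists of a price vector $p$, trades $(x_a)_{a\in K}$, and pairwise disjoint non-empty *segments* $G_1,\dots,G_h\subseteq G$, with $h\ge0$, such that for all $\theta\in\mathbb R^h$ close enough to $0$,
$$p(\theta)\equiv p+\sum_l\theta_l\mathbf 1_{G_l}\ge0\quad\text{and}\quad x_a\in D_a(p(\theta))\text{ for all }a\in K.$$
The *exposure* of $a\in K$ is $b_a=(|x_a|\cdot\mathbf 1_{G_l})_{l=1}^h\in\mathbb Z_+^h$.

The trades need not add up to zero, and the definition involves only the valuations of the group. Our main result is the following.

**Theorem 1** *Let $K$ be a group of buyers and sellers who satisfy strong substitutes. The following statements are equivalent.*

(1.1) *$W_K$ is a complete lattice in every market that contains $K$ and has an equilibrium.*

(1.2) *$W_K$ is a lattice in every market that has an equilibrium and is obtained by adding to $K$ linear buyers and at most one linear seller.*

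(1.3) *At every segmentation for $K$, the family of exposures is simplicial.*

*If all members of $K$ are sellers, the equivalence also holds when only linear buyers may be added in* (1.2).

**Proof** In Appendix 1. ■

Call an agent *single-index* if, for some $H\subseteq G$ and $d\in\mathbb Z_+$, his feasible set is
$$\Big\{x\in\mathbb Z^n_+\ \Big|\ \sum_jx_j\le d,\ x_j=0\text{ for }j\notin H\Big\}$$
or its negative, and his valuation is $\sum_jv_jx_j+\varphi(\sum_jx_j)$ with $\varphi$ concave. Linear buyers are single-index, and so are linear sellers of one good.

**Corollary 1** *Let $K$ be a group in a market that has an equilibrium. Then $W_K$ is a complete lattice in each of the following cases:*

(a) *$K$ has at most three members;*

(b) *the members of $K$ can trade, among them all, at most two different goods;*

(c) *all members of $K$, except possibly one, are single-index.*

**Proof** We verify (1.3). A finite family of non-negative vectors of rank at most two is simplicial: take one member on each extreme ray of the cone it generates. This proves (b). It also proves (a), since three vectors of rank three are independent.

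If a single-index agent trades goods $j$ and $j'$ at a segmentation, he can shift one unit in either direction. Hence $v_j-p_j(\theta)=v_{j'}-p_{j'}(\theta)$ for all small $\theta$, so $j$ and $j'$ do not lie in different segments. His exposure is therefore a multiple of a unit vector. Select one non-zero exposure for each unit vector that occurs in this way. The exposure of the remaining member is either a non-negative combination of those selected or linearly independent of them. In the second case, select it too. This proves (c). ■

Part (c) contains the lattice of buyers' utilities in the assignment game. Example 1 has four sellers, three goods, and two sellers who are not single-index, so none of the three bounds can be raised.

### 4.4 The Lattice Property in a Given Market

For a polytope $W$, let $E(W)$ be the linear span of $W-W$. If $J$ is fundamental for $E(W_K)$, the projection from $W_K$ to $W_J$ is an order isomorphism, and $W_J$ has non-empty interior in $\mathbb R^J$. Let $\underline w$ and $\overline w$ be the least and greatest elements of $W_J$.

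**Definition 5** Agent $a\in J$ is *capped* at $w\in W_J$ if no $w'\in W_J$ has $w'_a>w_a$ and $w'_{a'}\le w_{a'}$ for all $a'\ne a$. He is *floored* at $w$ if no $w'\in W_J$ has $w'_a<w_a$ and $w'_{a'}\ge w_{a'}$ for all $a'\ne a$. A boundary point $w$ of $W_J$ is a *deadlock* if $\underline w\ll w\ll\overline w$ and the capped agents at $w$ are exactly the floored ones (possibly none).

In a group of sellers, a capped agent cannot gain unless another member of $J$ gains, and a floored agent cannot lose unless another one loses.

**Theorem 2** *Let $K$ be a group in a market that has an equilibrium.*

(2.1) *If $E(W_K)$ has no fundamental set, then $W_K$ is not a lattice.*

(2.2) *If $J$ is fundamental for $E(W_K)$, then $W_K$ is a lattice if and only if $W_J$ has no deadlock. In that case the lattice is complete.*

**Proof** In Appendix 1. ■

Both obstructions occur. Example 1 has no fundamental set. Now give its first seller one unit of a fourth good, with zero reservation price, and add a buyer with $d_4=1$ who values only that good, at $1$. Then $K$ itself is fundamental, and $w(\frac12,\frac12,\frac12,0)$ is a deadlock at which nobody is capped or floored.

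### 4.5 The Sellers of the Assignment Game

For linear sellers, Theorem 1 yields conditions on endowments.

**Corollary 2** *Let $S$ be a set of linear sellers such that all owners of a good have the same reservation price for it. Then $W_S$ is a lattice for every set of linear buyers if and only if, for all pairwise disjoint $G_1,\dots,G_h\subseteq G$, the vectors $(\sum_{j\in G_l}q_{jk})_{l=1}^h$, $k\in S$, form a simplicial family.*

**Proof** At prices above all reservation prices everything is sold, so these vectors are the exposures of a segmentation. Conversely, in any segmentation, an owned good in a segment cannot be priced at its reservation price. It is therefore either sold entirely or not sold at all. Deleting the unsold goods from the segments shows that the exposures have the stated form. Apply Theorem 1. ■

Next we fix only the set $H_k=\{j\mid q_{jk}>0\}$ of goods owned by each seller. A *chain* consists of four distinct sellers $k_1,\dots,k_4$ and three pairwise disjoint sets of goods $G_1,G_2,G_3$ such that each $G_l$ meets both $H_{k_l}$ and $H_{k_{l+1}}$.

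**Proposition 1** *The sellers' equilibrium utilities form a lattice in every assignment game with ownership sets $(H_k)_{k\in S}$ if and only if these sets admit no chain.*

**Proposition 2** *Given the endowments, written in binary, of four linear sellers with zero reservation prices, it is coNP-complete to decide whether their equilibrium utilities form a lattice for every set of linear buyers.*

Appendix 2 proves both propositions.

## 5 Concluding Remarks

First, when $W_K$ is a lattice its operations can be computed by linear programming. The least upper bound of $w'$ and $w''$ is $w(p)$ for any $p$ that minimizes $\sum_{a\in K}w_a(p)$ over $P^*$ subject to $w(p)\ge w'$ and $w(p)\ge w''$.

Second, suppose that negative prices are allowed in Definitions 2 and 4. Then Lemma 1, Theorem 2, the implication from (1.3) to (1.1), and Corollary 1 hold with the same proofs. Full substitutability is equivalent to single improvement (Hatfield et al., 2019), so these results apply to the terminal agents of quasi-linear, fully substitutable trading networks.

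Finally, our arguments use the convexity of $W_K$, which comes from quasi-linearity, and we make no claim about markets with income effects. We also leave open the complexity of checking the condition of Theorem 2 in a given market.

## Appendix 1: Proofs of Theorems 1 and 2

A set of vectors has *interpolation* if, whenever its elements $y^1,y^2,z^1,z^2$ satisfy $y^i\le z^{i'}$ for all $i,i'$, it contains a vector above both $y^1,y^2$ and below both $z^1,z^2$. Every lattice has interpolation. Lemma 2 is classical: it is the subspace criterion of Subsection 4.1, proved by the Riesz decomposition argument. Lemma 3 is the new step.

**Lemma 2** *A subspace $E\subseteq\mathbb R^K$ with a fundamental set has interpolation. Conversely, if $E$ has interpolation and is spanned by non-negative vectors, then it has a fundamental set.*

**Proof** If $J$ is fundamental, $E$ is order isomorphic to $\mathbb R^J$, which is a lattice.

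For the converse, let $E_+=E\cap\mathbb R^K_+$. Suppose that $y,z,z'\in E_+$ and $y\le z+z'$. Interpolating between $\{0,y-z'\}$ and $\{y,z\}$ writes $y$ as a sum of two elements of $E_+$, one below $z$ and one below $z'$. By induction, the same holds for longer sums.

Let $y^1,\dots,y^m$ generate the distinct extreme rays of $E_+$. If they were linearly dependent then, after renumbering, $y^1\le\sum_{i\ge2}\beta_iy^i$ with $\beta_i\ge0$. Hence $y^1=\sum_{i\ge2}z^i$ with $z^i\in E_+$ and $z^i\le\beta_iy^i$. Each $z^i$ would lie on two distinct extreme rays and so be zero, a contradiction.

Thus $y^1,\dots,y^m$ is a basis of $E$, and $\sum_i\alpha_iy^i\ge0$ if and only if $\alpha\ge0$. By Farkas' Lemma, the non-negative vectors $(y^1_a,\dots,y^m_a)$, $a\in K$, generate the cone $\mathbb R^m_+$. Each unit vector is therefore a positive multiple of one of them. The corresponding $m$ agents form a fundamental set. □

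**Lemma 3** *Let $W\subseteq\mathbb R^J$ be a polytope with non-empty interior, a least element $\underline w$, and a greatest element $\overline w$. One of the following holds.*

(A) *$W$ has no deadlock and is a complete lattice.*

(B) *$W$ has a deadlock, is not a lattice, and has a face $F$ such that $E(F)$ does not have interpolation.*

**Proof** If $J=\emptyset$, then (A) is trivial. Otherwise, for $w\in W$ consider the normal cone
$$N(w)=\{c\in\mathbb R^J\mid c\cdot w'\le c\cdot w\text{ for all }w'\in W\}.$$
We use the following standard facts (see Ziegler, 1995). The cone $N(w)$ is polyhedral and contains no line. It is non-zero exactly when $w$ is a boundary point. Its span is $E(F)^\perp$, where $F$ is the face with $w$ in its relative interior. Each of its non-empty faces is $N(w')$ for some $w'\in W$.

Call a vector $c$ a *cap for $a$* if $c_a>0$ and all its other entries are non-positive. Call it a *floor for $a$* if $-c$ is a cap for $a$.

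Agent $a$ is capped at $w$ if and only if $y_a\le0$ for every $y$ in the cone generated by $W-w$ whose other entries are non-positive. By Farkas' Lemma, this means that $e_a=c+\lambda$ with $c\in N(w)$, $\lambda\ge0$, and $\lambda_a=0$. Hence $a$ is capped at $w$ if and only if $N(w)$ contains a cap for $a$. Similarly, $a$ is floored at $w$ if and only if $N(w)$ contains a floor for $a$.

Say that $c\in N(w)$ *splits at $w$* if there is $A\subseteq J$ such that $c$ is a finite, possibly empty, sum of vectors of $N(w)$, each of which is

- a multiple of a unit vector,
- a cap for a member of $A$, or
- a floor for a member of $J\setminus A$.

CLAIM 1: *If every $c\in N(w)$ splits at $w$, for every $w\in W$, then $W$ is a complete lattice.*

PROOF OF CLAIM 1 Since $W$ has a least element, it suffices to find a least upper bound for each non-empty $Y\subseteq W$. Passing to the closure does not change upper bounds, so assume that $Y$ is closed. Its set $Z$ of upper bounds in $W$ is compact and contains $\overline w$. Let $\alpha$ be the coordinatewise maximum of $Y$ and $\beta$ the coordinatewise minimum of $Z$. Then $\alpha\le\beta$, and any point of $W$ in the box $[\alpha,\beta]$ is the least upper bound of $Y$.

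Suppose that there is no such point. By strict separation, there are $w\in W$ and $c\in N(w)$ with $c\cdot m>c\cdot w$ for all $m\in[\alpha,\beta]$. Split $c$, with set $A$. Define $m_a=\alpha_a$ for $a\in A$ and $m_a=\beta_a$ otherwise. Let $g$ be a term of the splitting.

- If $g$ is a cap for $a\in A$, take $y\in Y$ with $y_a=m_a$. Since $y\le m$, we have $g\cdot m\le g\cdot y\le g\cdot w$.
- If $g$ is a floor for $a\notin A$, take $z\in Z$ with $z_a=m_a$. Since $m\le z$, we have $g\cdot m\le g\cdot z\le g\cdot w$.
- If $g$ is a multiple of $e_a$, then $g\cdot m\le g\cdot w$ because $m_a$ is the $a$th coordinate of a point of $W$.

Adding these inequalities gives $c\cdot m\le c\cdot w$, a contradiction. ◊

CLAIM 2: *Let $w$ be a deadlock, let $L$ be its set of capped agents, and let $N_0=\{c\in N(w)\mid c_a=0\text{ for all }a\in L\}$. Then:*

(i) *for each $a\in L$ there is $\lambda^a\ge0$, vanishing on $L$, with $e_a-\lambda^a\in N(w)$;*

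(ii) *$N_0\neq\{0\}$;*

(iii) *no non-zero vector of $N_0$ splits at $w$.*

PROOF OF CLAIM 2 Since $\underline w\ll w\ll\overline w$ and interior points are dense in $W$, there are $\xi,\eta\gg0$ such that $w-\xi$ and $w+\eta$ are interior points. Hence
$$c\cdot\xi>0>c\cdot\eta\quad\text{for all }c\in N(w)\setminus\{0\}.\tag{1}$$
In particular, every non-zero vector of $N(w)$ has entries of both signs.

(i) For each $a\in L$ choose a cap $g^a\in N(w)$ for $a$ with $g^a_a=1$. The matrix $(g^a_{a'})_{a,a'\in L}$ equals $I-C$ with $C\ge0$. The entries of $g^a$ outside $L$ are non-positive, so (1) gives $C\xi_L\ll\xi_L$. Therefore $\sum_{s\ge0}C^s$ converges, and $(I-C)^{-1}\ge0$. The vector
$$\sum_{a'\in L}\big((I-C)^{-1}\big)_{aa'}\,g^{a'}$$
belongs to $N(w)$, agrees with $e_a$ on $L$, and is non-positive elsewhere.

(ii) If $L=\emptyset$, then $N_0=N(w)\ne\{0\}$. Otherwise fix $a\in L$. All members of $L$ are floored. The argument in (i), applied to the negatives of their floors and to $\eta$, gives $\mu^a-e_a\in N(w)$ with $\mu^a$ vanishing on $L$. The sum $(e_a-\lambda^a)+(\mu^a-e_a)$ lies in $N_0$. By (1) its product with $\xi$ is positive, so it is non-zero.

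(iii) Suppose that $c\in N_0\setminus\{0\}$ splits, with set $A$. By (1), $N(w)$ contains no non-zero multiple of a unit vector. Thus $c=c'+c''$, where $c'\in N(w)$ is a sum of caps for members of $A\cap L$ and $c''\in N(w)$ is a sum of floors for members of $L\setminus A$.

If $c'\ne0$, it has a positive entry, necessarily at some $a\in A\cap L$. Then $c''_a\ge0$, so $c_a>0$. If $c'=0$, then $c=c''$ has a negative entry, necessarily in $L$. Both conclusions contradict $c\in N_0$. ◊

If every normal vector splits, Claims 1 and 2 give (A). Assume from now on that some $N(w)$ contains a vector that does not split at $w$, and choose such a $w$ with $N(w)$ of least dimension. A splitting at $w'$ is a splitting at $w$ whenever $N(w')\subseteq N(w)$. Hence
$$\text{every vector on the relative boundary of }N(w)\text{ splits at }w.\tag{2}$$

CLAIM 3: *The point $w$ is a deadlock.*

PROOF OF CLAIM 3 It is a boundary point, because $N(w)\ne\{0\}$. If it is not a deadlock, $N(w)$ contains a vector $g$ of one of three kinds: $\pm e_a$; a cap for an agent $a$ who is not floored; or a floor for an agent $a$ who is not capped.

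Take any $c\in N(w)$. Since $N(w)$ is closed and contains no line, there is a largest $\tau\ge0$ with $c-\tau g\in N(w)$. This vector is on the relative boundary, so by (2) it splits, with some set $A$. If $g$ is of the second kind, $N(w)$ contains no floor for $a$, and we may replace $A$ by $A\cup\{a\}$. If it is of the third kind, we may likewise replace $A$ by $A\setminus\{a\}$. In all three cases, adding the term $\tau g$ splits $c$. This contradicts the choice of $w$. ◊

Let $L$, $N_0$, and $\lambda^a$ be as in Claim 2, and let $F$ be the face with $w$ in its relative interior. Let $c$ generate an extreme ray of $N_0$. By (2) and Claim 2(iii), $c$ is in the relative interior of $N(w)$.

If $c'\in E(F)^\perp$ vanishes on $L$, then $c\pm\varepsilon c'\in N_0$ for small $\varepsilon>0$, so $c'$ is a multiple of $c$. Any vector of $E(F)^\perp$ can be made to vanish on $L$ by subtracting a combination of the vectors $e_a-\lambda^a$. Therefore
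$$E(F)=\{y\in\mathbb R^J\mid c\cdot y=0\text{ and }y_a=\lambda^a\cdot y\text{ for all }a\in L\}.\tag{3}$$

The vector $c$ has entries of both signs. It is neither a cap nor a floor, because it vanishes on $L$ and nobody outside $L$ is capped or floored. Hence there are four distinct agents $a_1,\dots,a_4\notin L$ with $c_{a_1},c_{a_2}>0$ and $c_{a_3},c_{a_4}<0$.

Let $f^i$ agree with $e_{a_i}/|c_{a_i}|$ outside $L$, and set $f^i_a=\lambda^a_{a_i}/|c_{a_i}|\ge0$ for $a\in L$. By (3), the vectors
$$y^1=f^1+f^3,\quad y^2=f^2+f^3,\quad z^1=f^1+f^2+2f^3,\quad z^2=f^1+f^2+f^3+f^4$$
belong to $E(F)$, and $y^i\le z^{i'}$ for all $i,i'$. Any $m\in\mathbb R^J$ between the two pairs agrees with $f^1+f^2+f^3$ outside $L$, so $c\cdot m=1$. Thus $E(F)$ does not have interpolation.

For small $\varepsilon>0$, the points $w+\varepsilon y^i$ and $w+\varepsilon z^i$ belong to $W$. Any $w'$ between these two pairs has $c\cdot w'=c\cdot w+\varepsilon$, so $w'\notin W$. Thus $W$ is not a lattice, and (B) holds. □

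**Proof of Theorem 2** Suppose that $W_K$ is a lattice. Any four vectors of $E(W_K)$, multiplied by a small $\varepsilon>0$ and added to a relative interior point of $W_K$, give points of $W_K$. Hence $E(W_K)$ has interpolation. It is spanned by the non-negative differences between the points of $W_K$ and its least element. By Lemma 2 it has a fundamental set, which proves (2.1).

If $J$ is fundamental, then $W_K$ is order isomorphic to $W_J$. By (L1.3), Lemma 3 applies to $W_J$ and gives (2.2). ■

**Proof of Theorem 1** Clearly (1.1) implies (1.2).

(1.3) $\Rightarrow$ (1.1). Fix a market containing $K$ and equilibrium trades $x$. Let $F$ be a non-empty face of $W_K$, possibly $W_K$ itself. Its preimage $\tilde F$ is a face of $P^*$. Take $p$ in the relative interior of $\tilde F$.

Form a graph on $G\cup\{0\}$ by joining $j$ and $j'$ whenever an inequality of (L1.1) on $p_j-p_{j'}$ is tight at $p$. Let $G_1,\dots,G_h$ be the components that do not contain $0$. The directions parallel to $\tilde F$ are those that preserve all tight inequalities, namely the combinations of $\mathbf 1_{G_1},\dots,\mathbf 1_{G_h}$. By (L1.1), these sets, $p$, and $(x_a)_{a\in K}$ form a segmentation. By (L1.2),
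$$E(F)=\{(b_a\cdot\theta)_{a\in K}\mid\theta\in\mathbb R^h\}.$$
By (1.3), $E(F)$ has a fundamental set, and by Lemma 2 it has interpolation.

In particular, $E(W_K)$ has a fundamental set $J$. The projection from $E(W_K)$ to $\mathbb R^J$ is a linear order isomorphism. Hence $E(F')$ has interpolation for every non-empty face $F'$ of $W_J$. This excludes case (B) of Lemma 3. So $W_J$, and therefore $W_K$, is a complete lattice.

(1.2) $\Rightarrow$ (1.3). Fix a segmentation and let $G_0=G\setminus\bigcup_{l\ge1}G_l$. Put $y=\sum_{a\in K}|x_a|$ and $s=y+\sum_{a\in K}x_a\ge0$. Add to $K$ the following linear agents.

- For each $l\ge1$ with $y\cdot\mathbf 1_{G_l}>0$, a buyer $i_l$ with capacity $y\cdot\mathbf 1_{G_l}$, who values each $j\in G_l$ at $p_j+1$ and all other goods at $0$.
- A buyer $i_0$ with capacity $y\cdot\mathbf 1_{G_0}+1$, who values each $j\in G_0$ at $p_j$ and all other goods at $0$.
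- If $s\neq0$, a seller who owns $s$ and has zero reservation prices. When $K$ consists of sellers, $s=0$.

Let each $a\in K$ trade $x_a$, let each $i_l$ buy $y_j$ units of every $j\in G_l$, and let the added seller sell $s$. These trades add up to zero, and they are optimal at $p(\theta)$ for all small $\theta$. Hence $p(\theta)\in P^*$ for all small $\theta$.

Conversely, by (L1.1), every $p'\in P^*$ supports these trades. For $l\ge1$, buyer $i_l$ is indifferent among the goods he buys. So $p'_j-p_j$ has a common value $\theta_l$ for all $j\in G_l$ with $y_j>0$ (put $\theta_l=0$ if there are none). Buyer $i_0$ has spare capacity, so $p'_j=p_j$ for all $j\in G_0$ with $y_j>0$. No member of $K$ trades a good with $y_j=0$. By (L1.2), $w_a(p')-w_a(p)=b_a\cdot\theta$ for all $a\in K$.

Therefore $E(W_K)=\{(b_a\cdot\theta)_{a\in K}\mid\theta\in\mathbb R^h\}$. By (1.2) and (2.1), this subspace has a fundamental set, so the exposures are simplicial. ■

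## Appendix 2: Proofs of Propositions 1 and 2

**Proof of Proposition 1** Suppose that there is a chain. For $l=1,2,3$, mark one good in $G_l\cap H_{k_l}$ for seller $k_l$ and one in $G_l\cap H_{k_{l+1}}$ for seller $k_{l+1}$. Give each seller $k$ one unit of each good in $H_k$, with reservation price $0$ if it is marked for him and $2$ otherwise. At $p=\mathbf 1_G$, the sets $G_1,G_2,G_3$ define a segmentation whose non-zero exposures are the four endowment vectors of Example 1. They are linearly dependent, and none is a non-negative combination of the others. By Theorem 1, $W_S$ is not a lattice for some set of linear buyers.

Conversely, suppose that $W_S$ is not a lattice in some assignment game with the given ownership sets. By Theorem 1, some segmentation has exposures that are not simplicial. Choose one exposure on each extreme ray of the cone they generate. These are linearly dependent, so they satisfy a relation $\sum_{k\in I}c_kb_k=0$ with minimal non-empty support $I$. The coefficients have both signs, because the vectors are non-negative and non-zero. Each sign occurs at least twice, because the rays are extreme and distinct. Let $I^+$ and $I^-$ be the sellers with positive and negative coefficients.

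The matrix with rows $|c_k|b_k$, $k\in I$, has rank $|I|-1$. Select $|I|-1$ independent columns. Each is non-negative and has equal sums over $I^+$ and $I^-$. It is therefore a non-negative combination of vectors $e_k+e_{k'}$ with $k\in I^+$ and $k'\in I^-$ both in its support. Expanding a non-zero maximal minor by multilinearity, we can replace each selected column by one of its vectors $e_k+e_{k'}$ and keep the columns independent.

The resulting $|I|-1$ pairs are the edges of a bipartite graph on $I$. Independence excludes repeated edges and cycles, so the graph is a spanning tree. Both sides have at least two vertices, so the tree is not a star and contains a path with three edges. These edges come from three distinct segments, and each of those segments meets the ownership sets of both ends of its edge. This is a chain. ■

**Proof of Proposition 2** Four non-negative vectors of rank four, or of rank at most two, are simplicial. If their rank is three, they fail to be simplicial exactly when their unique linear relation has two positive and two negative coefficients. Call a vector with these signs *balanced*.

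Represent good $j$ by the vector $(q_{j1},\dots,q_{j4})$, and a set of goods by the sum of its vectors. By Corollary 2, the answer is negative if and only if three disjoint sets of goods span a hyperplane of $\mathbb R^4$ with a balanced normal. Hence the problem is in coNP.

Given non-zero integers $\alpha_1,\dots,\alpha_m$, it is NP-complete to decide whether some non-empty subfamily has sum zero. This follows from SUBSET SUM (Garey and Johnson, 1979) by appending the negative of the target. Consider the basis
$$f^1=(1,1,1,1),\quad f^2=(1,0,-1,0),\quad f^3=(2,0,1,1),\quad f^4=(1,0,1,0).$$
The vectors $f^1,f^2,f^3$ have the normal $(1,1,1,-3)$, which has no zero entry and is not balanced. By continuity, there is an integer constant $C\ge1$ such that no $c$ satisfying
$$|c\cdot f^4|\ge C\max_{i\le3}|c\cdot f^i|\tag{4}$$
is balanced.

Put $\Lambda=\sum_j|\alpha_j|$, $R=m\Lambda$, and $T=5CR^2$. Create $m$ ordinary goods $\Lambda f^1+\alpha_jf^2$ and two special goods
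$$z=Tf^1+Cf^3+f^4,\qquad z'=Cf^3.$$
All are non-negative integer vectors of polynomial bit length.

If a non-empty subfamily has sum zero, then its goods, $\{z\}$, and $\{z'\}$ are three sets that span the same hyperplane as $f^1,f^3,f^4$. Its normal $(1,1,-1,-1)$ is balanced.

Suppose that no such subfamily exists. Let disjoint sets $G_1,G_2,G_3$ span a hyperplane with normal $c$, and write $\gamma_i=c\cdot f^i$. Up to renumbering the sets, there are three cases.

*Case 1:* No set contains $z$. Then $\gamma_1=\gamma_2=\gamma_3=0$, and (4) holds.

*Case 2:* $z\in G_1$ and $z'\notin G_2\cup G_3$. Then $G_2$ and $G_3$ span the plane of $f^1,f^2$, so $\gamma_1=\gamma_2=0$. Moreover, $\gamma_4=-C\gamma_3$ or $\gamma_4=-2C\gamma_3$. Again (4) holds.

*Case 3:* $z\in G_1$ and $z'\in G_2$. Write the sum of the ordinary goods in $G_l$ as $s_lf^1+\sigma_lf^2$. Then $0\le s_l\le R$, $|\sigma_l|\le R$, and $\sigma_3$ is a non-zero integer. Orthogonality gives
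$$s_3\gamma_1+\sigma_3\gamma_2=0,\qquad s_2\gamma_1+\sigma_2\gamma_2+C\gamma_3=0,$$
$$(T+s_1-s_2)\gamma_1+(\sigma_1-\sigma_2)\gamma_2+\gamma_4=0.$$
Hence $|\gamma_2|\le R|\gamma_1|$, $|\gamma_3|\le2R^2|\gamma_1|$, and $|\gamma_4|\ge(T-3R^2)|\gamma_1|\ge2CR^2|\gamma_1|$. So (4) holds.

In no case is $c$ balanced. The sellers' utilities therefore form a lattice for every set of linear buyers if and only if no non-empty subfamily has sum zero. ■
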